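# An Exactly Optimal Quantum Randomizer for Locally Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Feldman and Talwar proved that PrivUnit has the smallest variance among unbiased, non-interactive, locally private protocols for averaging unit vectors. We ask how far this optimum moves when users may send quantum messages. We find the exact answer for every dimension $d\ge2$ and every $\varepsilon$ below an absolute constant. Every unbiased protocol with $n$ users has error at least $(d\coth^2(\varepsilon/2)-1)/n$, and for $n\ge d$ an explicit protocol attains this up to a factor $1+O((d/n)^{1/3})$. The optimal randomizer is essentially unique and beats PrivUnit in every dimension once $n$ is large. The lower bound has no error term in $\varepsilon$, and its proof is a rigidity argument.

For large $\varepsilon$ in high dimension, we show that quantum messages give no gain to leading order. This also identifies the limiting constant $C^\star$ of Asi, Feldman and Talwar as $1/2$.

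## 1 Introduction

Averaging vectors held by many users is a basic step in distributed learning, and local differential privacy lets users take part without trusting the server. Each of $n$ users holds a vector $v^j\in\mathbb S^{d-1}$ and sends one $\varepsilon$-DP message. The server estimates $\bar v=\frac1n\sum_jv^j$.

The order of the optimal error was found in [DJW18, BDF+18, DR19]. Asi, Feldman and Talwar [AFT22] then found the optimal protocol itself: no unbiased non-interactive protocol has smaller error than PrivUnit with tuned parameters.

Their proof sandwiches all output densities between two multiples of one reference function, built from a pointwise infimum and supremum [AFT22, Lemma 3.6]. This turns the problem into a linear program. Privacy makes equally good sense when the message is a quantum state, but families of positive matrices generally have no infimum or supremum. We ask what takes the place of PrivUnit in that setting.

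### 1.1 Our contributions

We keep the inputs, privacy guarantee and error measure of [AFT22], and allow messages of arbitrary size with both classical and quantum parts.

Our main result (Theorems 1 and 2) is that there is an absolute constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $d\ge2$,
$$\lim_{n\to\infty}\;n\cdot\inf_{\mathcal A,\mathcal R}\mathsf{Err}_n(\mathcal A,\mathcal R)=d\coth^2(\varepsilon/2)-1 .$$
This holds with or without unbiasedness. For unbiased protocols the lower bound holds for every $n$. The optimum is attained by an essentially unique randomizer, which we call PrivSpin. Its advantage over PrivUnit tends to $\pi/2$ as $d\to\infty$ and $\varepsilon\to0$.

The difficulty lies in exactness. The only privacy constraints that PrivSpin meets with equality are those between $v$ and $-v$, and these do not imply the key inequality. We need the constraints between nearly antipodal inputs, at arbitrarily small scales.

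Second, we bound the possible gain for larger $\varepsilon$ (Theorem 3). For $\varepsilon\le\ln2$, the term $d\coth^2(\varepsilon/2)$ can be improved by a factor of at most $9/8$. For every $\varepsilon$, unbiased protocols have error at least $(\frac{d-1}{2\varepsilon}-1)/n$. Together with a short calculation, this shows that the constant $C^\star$, estimated numerically as $0.614$ in [AFT22], equals $1/2$.

The value of $\varepsilon_0$ given by the proof is small, and we have not optimized it. We do not determine the optimum for intermediate $\varepsilon$.

### 1.2 Related work

Yoshida and Hayashi [YH20] showed that quantum messages do not help for binary inputs, and Yoshida [Yos20] separated quantum from classical mechanisms on larger alphabets. Nam, Park, Lee and Bae [NPLB25] found an advantage in hypothesis testing. The closest work is Yoshida's [Yos26], which shows that depolarized isoclinic projections are optimal for finite alphabets in the high-privacy limit.

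The states of PrivSpin are of this kind, and the encoding of unit vectors by anticommuting observables is Tsirelson's [Tsi87]. Our contribution is the exact lower bound at fixed $\varepsilon$. We know of no earlier exact solution, at fixed $\varepsilon$, of a locally private estimation problem in which quantum messages help. For classical messages of bounded length, exact optimality is studied in [ICÖ+23].

Several tools are borrowed. Fisher information was used for local privacy in [BCÖ20]. Noisy collective measurements are known to be gentle [Pou05, AR19], and observables whose commutators have mean zero are asymptotically compatible [RJD16]. The isometry in Lemma 3.3 comes from self-testing [MYS12]. The entropy argument in Theorem 3 follows the one for random access codes [Nay99].

## 2 Problem setting and preliminaries

**Definition 2.1.** A *private family* is a Borel map $v\mapsto\rho_v$ from $\mathbb S^{d-1}$ to positive semidefinite $D\times D$ matrices such that $\rho_v\preceq e^\varepsilon\rho_w$ for all $v,w$. An *$\varepsilon$-DP quantum randomizer* $\mathcal R$ consists of a measure space $(\mathcal Z,\nu)$ and jointly measurable private families $\rho_v(z)$, $z\in\mathcal Z$, with $\int\operatorname{tr}\rho_v(z)\,d\nu(z)=1$ for all $v$.

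The user sends a label $z$ with density $\operatorname{tr}\rho_v(z)$, and a register in the state proportional to $\rho_v(z)$. The matrix inequality says that every measurement of the message is $\varepsilon$-DP. The dimension $D$ is finite but arbitrary, and $D=1$ gives classical randomizers.

An aggregator $\mathcal A$ reads the labels, measures the $n$ registers jointly, and outputs $\hat\mu\in\mathbb R^d$. The protocol is *unbiased* if $\mathbb E\hat\mu=\bar v$ for all inputs. Its error is
$$\mathsf{Err}_n(\mathcal A,\mathcal R)=\sup_{v^1,\dots,v^n}\mathbb E\|\hat\mu-\bar v\|_2^2 .$$

**Notation.** Throughout, $d\ge2$ and $t=\tanh(\varepsilon/2)$, so $e^\varepsilon=\frac{1+t}{1-t}$. Expectations over $v$ are uniform, and $\tau=\mathbb E\rho_v$. For Hermitian $X_1,\dots,X_d$ we write $X(v)=\sum_lv_lX_l$. We use $\{A,B\}=AB+BA$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

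The operator norm is $\|A\|$. For $\omega\succeq0$, let $\|A\|_\omega^2=\operatorname{tr}(\omega A^*A)$. This seminorm increases with $\omega$ and satisfies $\|BA\|_\omega\le\|B\|\|A\|_\omega$. If $\pm\Delta\preceq c\,\omega$, then $\Delta=\omega^{1/2}Y\omega^{1/2}$ with $\|Y\|\le c$, so
$$|\operatorname{tr}(\Delta A^*B)|\le c\,\|A\|_\omega\|B\|_\omega. \tag{1}$$

## 3 Optimality of PrivSpin

We describe the protocol in Section 3.1 and state its optimality in Section 3.2. Section 3.3 reduces the lower bound to an inequality for one user, which we prove in Section 3.4.

### 3.1 PrivSpin

Let $\gamma_1,\dots,\gamma_d$ be the Jordan–Wigner matrices of size $D=2^{\lceil d/2\rceil}$. They are anticommuting Hermitian unitaries, so $\gamma(v)^2=I$. Any product of an odd number of them is traceless.

> **Algorithm 1: PrivSpin**
>
> *User with input $v$:* send $\rho_v=(I+t\gamma(v))/D$.
>
> *Server:*
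> 1. Set $\beta=d^{1/3}n^{2/3}$ and $A_l=\sum_j\gamma_l^{(j)}$, where $\gamma_l^{(j)}$ acts on register $j$.
> 2. For $l=1,\dots,d$ in order, apply the measurement with Kraus operators $(2\pi\beta)^{-1/4}e^{-(y-A_l)^2/(4\beta)}$, $y\in\mathbb R$. Call the outcome $y_l$.
> 3. Return $\hat\mu_l=e^{(l-1)/(2\beta)}\,y_l/(nt)$ for $l=1,\dots,d$.

**Theorem 1.** *For every $\varepsilon>0$, PrivSpin is $\varepsilon$-DP and unbiased. For $n\ge d$ its error is at most*
$$\frac1n\Big(\frac d{t^2}\big(1+5(d/n)^{1/3}\big)-1\Big).$$

The proof is in Appendix A.1.

### 3.2 Optimality

**Theorem 2.** *There is an absolute constant $\varepsilon_0\in(0,0.1]$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and $d\ge2$.*

1. *For every $n$, every unbiased $\varepsilon$-DP quantum protocol has $n\,\mathsf{Err}_n\ge d/t^2-1$.*
2. *Every sequence of $\varepsilon$-DP quantum protocols, unbiased or not, has $\liminf_n n\,\mathsf{Err}_n\ge d/t^2-1$.*
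3. *Suppose a fixed $\varepsilon$-DP randomizer has unbiased aggregators with $n\,\mathsf{Err}_n\to d/t^2-1$. Then for almost every $z$ there are anticommuting Hermitian unitaries $X_1,\dots,X_d$ on the support of $\tau(z)$, commuting with $\tau(z)$, such that $\rho_v(z)=(I+tX(v))\tau(z)$ for almost every $v$.*

Part 1 follows from Propositions 1 and 2 below. Parts 2 and 3 are proved in Appendices A.2 and A.3.

To compare with PrivUnit, let $Y$ be one coordinate of a uniform unit vector. Tuned PrivUnit has error $(m^{-2}-1)/n$, where
$$m=\max_a\frac{(e^\varepsilon-1)\,\mathbb E[Y1_{Y\ge a}]}{1+(e^\varepsilon-1)\Pr(Y\ge a)} .$$
Clearing the denominator gives $m=(e^\varepsilon-1)\mathbb E(Y-m)_+$, or equivalently $m=t\,\mathbb E|Y-m|$. With $b_d=d(\mathbb E|Y|)^2$, it follows that
$$b_d\le dm^2/t^2\le b_d/(1-t)^2 .$$
Here $b_2=8/\pi^2$, $b_3=3/4$, $b_{d+2}=\frac{d(d+2)}{(d+1)^2}b_d$, and $b_d\to2/\pi$. So for $\varepsilon\le0.1$ and large $n$, PrivSpin is strictly better in every dimension. Numerically, as $d\to\infty$ the ratio of the limiting errors is about $1.51$ at $\varepsilon=0.5$ and $1.35$ at $\varepsilon=1$.

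Neither large $n$ nor a bound on $\varepsilon$ can be dispensed with. For $n=1$, the user could perform the measurement, so PrivUnit is optimal. As $\varepsilon\to\infty$, the error of PrivUnit tends to zero, while $d/t^2-1\ge1$.

### 3.3 Reduction to a single user

For $\omega\succeq0$ and Hermitian $M$ supported within the support of $\omega$, let
$$J(\omega,M)=\max_{X=X^*}\big[2\operatorname{tr}MX-\operatorname{tr}\omega X^2\big].$$
The maximizer $\Lambda$ solves $M=\frac12\{\omega,\Lambda\}$, and $J=\operatorname{tr}\omega\Lambda^2=\operatorname{tr}M\Lambda$. When there is a classical label, we integrate $J$ over it.

For a smooth family of states $\omega_x$ with constant support, $J(\omega_x,\partial_x\omega_x)$ is the quantum Fisher information. We use two standard facts [Hel76, BC94]. It is additive over independent systems, and it bounds the classical Fisher information of the outcome of any measurement.

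For a private family, put $M_l=d\,\mathbb E[v_l\rho_v]$ and
$$\kappa(\rho)=\frac1d\sum_lJ(\tau,M_l)=\max_{X_1,\dots,X_d}\mathbb E\big[2\operatorname{tr}\rho_vX(v)-\operatorname{tr}\tau X(v)^2\big]. \tag{2}$$
For a randomizer, put $J_l=\int J(\tau(z),M_l(z))\,d\nu$ and $\kappa(\mathcal R)=\frac1d\sum_lJ_l$.

**Proposition 1.** *Every unbiased protocol satisfies $n\,\mathsf{Err}_n(\mathcal A,\mathcal R)\ge d/\kappa(\mathcal R)-1$.*

*Proof.* For $\|\mu\|_2<1/d$, draw the inputs independently with density $1+d\langle\mu,v\rangle$. Their mean is $\mu$, and each message is in the state $\tau_\mu=\tau+\sum_l\mu_lM_l$. The law of $\hat\mu$ is polynomial in $\mu$, and $\mathbb E\hat\mu=\mu$. At $\mu=0$, the Cramér–Rao inequality gives
$$\mathbb E\|\hat\mu\|_2^2\ge\sum_l\frac1{nJ_l}\ge\frac d{n\kappa(\mathcal R)} .$$
By unbiasedness, $\mathbb E\|\hat\mu-\bar v\|_2^2=\mathbb E\|\hat\mu\|_2^2-1/n$. ∎

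### 3.4 Optimality of PrivSpin among randomizers

**Proposition 2.** *For $\varepsilon\le\varepsilon_0$, every private family has $\kappa(\rho)\le t^2\operatorname{tr}\tau$. Hence every $\varepsilon$-DP quantum randomizer has $\kappa(\mathcal R)\le t^2$.*

An example shows what the proof must use. Let $d=2$ and identify $v$ with its angle $\theta$. The matrices $\frac12(1+a\cos2\theta)(I+t\gamma(\theta))$ have $\operatorname{tr}\tau=1$ and $\kappa=t^2(1+a^2/4)$. They satisfy every antipodal privacy constraint. For any $h>0$ and small enough $a$, they also satisfy all constraints between inputs at angle at most $\pi-h$. Only nearly antipodal pairs rule them out.

Assume $t\le1/3$ for the rest of this section, and define
$$K_v=\frac{\rho_v+\rho_{-v}}2,\qquad \sigma_v=\frac{(1+t)\rho_v-(1-t)\rho_{-v}}{2t},\qquad L_v=\frac{(1+t)\rho_v+(1-t)\rho_{-v}}2 .$$
Let $\Delta_v=K_v-\tau$. Privacy gives $\sigma_v\succeq0$. Also $\sigma_v+\sigma_{-v}=2K_v$ and $L_v=(1-t^2)K_v+t^2\sigma_v$.

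Since $L_v+t\sigma_v=(1+t)\rho_v$ and $L_w-t\sigma_w=(1-t)\rho_{-w}$, privacy for the pairs $(v,-w)$ and $(w,-v)$ gives
$$\pm(L_v-L_w)\preceq t(\sigma_v+\sigma_w). \tag{3}$$
The matrices $K_v$, $L_v$ and $\tau$ are averages of members of the family, and $e^\varepsilon\le1+3t\le2$. Therefore
$$\pm\Delta_v\preceq3t\tau,\qquad\pm(L_v-\tau)\preceq3t\tau,\qquad\tau\preceq\sigma_v+\sigma_{-v}\preceq4\tau. \tag{4}$$

Given Hermitian $X_1,\dots,X_d$, define a loss and a gain by
$$\eta=\mathbb E\|X(v)-I\|_{\sigma_v}^2,\qquad G=\mathbb E\operatorname{tr}\Delta_vX(v)^2 .$$
The main step is to bound the gain linearly in the loss.

**Lemma 3.1.** *For every private family and all Hermitian $X_1,\dots,X_d$, we have $|G|\lesssim t\eta$.*

We first deduce the proposition.

*Proof of Proposition 2.* The even part of $\sigma_v$ is $K_v$, and its odd part is $1/t$ times that of $\rho_v$. Hence
$$\eta=\mathbb E\operatorname{tr}K_vX(v)^2-\tfrac2t\,\mathbb E\operatorname{tr}\rho_vX(v)+\operatorname{tr}\tau .$$
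Choose $\varepsilon_0$ so that Lemma 3.1 gives $|G|\le\eta/2$. The objective in (2), evaluated at $tX_1,\dots,tX_d$, then equals
$$t^2(\operatorname{tr}\tau-\eta+G)\le t^2(\operatorname{tr}\tau-\eta/2). \tag{5}$$
Since $\eta\ge0$, the proposition follows. ∎

To prove Lemma 3.1, we start with a single qubit and inputs on a circle. In the rest of this section,
$$\gamma_0=I,\qquad\gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\gamma_3=i\gamma_1\gamma_2 .$$
We write $\gamma(\theta)=\gamma_1\cos\theta+\gamma_2\sin\theta$ and $P_\theta=(I-\gamma(\theta))/2$.

**Lemma 3.2 (One qubit).** *Let $d=D=2$, $r=\operatorname{tr}\tau$ and $s=\mathbb E\operatorname{tr}\sigma_\theta P_\theta$. For $c\in\{\cos,\sin\}$ and $a\in\{0,1,2,3\}$,*
$$\big|\mathbb E\,c(\theta)\operatorname{tr}\Delta_\theta\{\gamma(\theta),\gamma_a\}\big|\lesssim t\sqrt{rs}.$$

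*Proof.* We may assume $r>0$. Note that $0\le s\le r$. We have $P_\theta=p_\theta p_\theta^*$, where $p_\theta=(-\sin\frac\theta2,\cos\frac\theta2)^\top$ moves at speed $1/2$. So for $\omega\succeq0$ and $0<h\le1$,
$$\operatorname{tr}\omega P_\theta\le2\operatorname{tr}\omega P_{\theta\pm h}+\tfrac{h^2}2\operatorname{tr}\omega .$$
Testing (3) at the angles $\theta\pm h$ against $P_\theta$ therefore gives
$$\mathbb E\,|\operatorname{tr}(L_{\theta+h}-L_{\theta-h})P_\theta|\le t(4s+h^2r).$$

Let $g$ be one of $\sin\theta,\cos\theta,\sin2\theta,\cos2\theta$, and set $F_\theta=g(\theta)P_\theta$. Shifting the variable of integration,
$$|\mathbb E\operatorname{tr}(L_\theta-\tau)(F_{\theta+h}-F_{\theta-h})|\le t(4s+h^2r).$$
We have $\|F_{\theta+h}-F_{\theta-h}-2hF_\theta'\|\lesssim h^2$. By (4), the trace norm of $L_\theta-\tau$ is at most $3tr$. Since $\mathbb EF'_\theta=0$,
$$|\mathbb E\operatorname{tr}L_\theta F'_\theta|\lesssim t(s/h+hr).$$
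Take $h=\sqrt{s/r}$, or let $h\to0$ if $s=0$. The bound becomes $O(t\sqrt{rs})$.

Next, $F'=g'P+g\,(p'p^*+pp'^*)$, so Cauchy–Schwarz gives
$$|\mathbb E\operatorname{tr}\sigma_\theta F'_\theta|\le2s+\sqrt{rs}\le3\sqrt{rs}.$$
From $L=(1-t^2)K+t^2\sigma$ we conclude that $|\mathbb E\operatorname{tr}\Delta_\theta F'_\theta|\lesssim t\sqrt{rs}$.

The function $\Delta_\theta$ is $\pi$-periodic with mean zero. Thus only the $\pi$-periodic part of $F'$ contributes, and constant matrices can be ignored. For the four choices of $g$, this part is
$$\tfrac12\gamma_1-\gamma(\theta)\cos\theta,\qquad\gamma(\theta)\sin\theta-\tfrac12\gamma_2,\qquad I\cos2\theta,\qquad-I\sin2\theta .$$
For $a=0,1,2,3$, the anticommutator $\{\gamma(\theta),\gamma_a\}$ equals $2\gamma(\theta)$, $2I\cos\theta$, $2I\sin\theta$ and $0$. So, up to a constant matrix, each $c(\theta)\{\gamma(\theta),\gamma_a\}$ is a bounded multiple of one of the four displayed functions. ∎

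The next lemma locates a qubit inside an arbitrary family on the circle.

**Lemma 3.3 (Rounding).** *Let $d=2$. We can rotate the circle and embed the register in $\mathbb C^2\otimes\mathbb C^D$, preserving privacy, $\eta$ and $G$, so that the following hold. Write $\Gamma_l=\gamma_l\otimes I$ and $B_l=X_l-\Gamma_l$, and let $\tau'$ be the partial trace of $\tau$ over $\mathbb C^2$. Then*

- *(a) $\|B_l\|_\tau^2\lesssim\eta$ for $l=1,2$;*
- *(b) $\mathbb E\operatorname{tr}\sigma_\theta(P_\theta\otimes I)\lesssim\eta$;*
- *(c) $\|W\|^2_{I\otimes\tau'}\lesssim\|W\|_\tau^2+\eta$ whenever $\|W\|\le1$.*

*Proof.* Let $\eta_v=\|X(v)-I\|^2_{\sigma_v}$. By averaging, we can choose the axes so that the values of $\eta_v$ at $\pm e_1,\pm e_2$ sum to at most $4\eta$.

Let $S_l=\operatorname{sign}X_l$, with $\operatorname{sign}0=1$. For both signs, $(X_l-S_l)^2\preceq(\pm X_l-I)^2$. So by (4),
$$\|X_l-S_l\|_\tau^2\le\eta_{e_l}+\eta_{-e_l}\le4\eta .$$
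Since $\sigma_\theta\preceq4\tau$, it follows that $\mathbb E\|S(\theta)-I\|^2_{\sigma_\theta}\lesssim\eta$. Put $N=\{S_1,S_2\}$. Then
$$N\sin\theta\cos\theta=(S(\theta)+I)(S(\theta)-I),\qquad\|S(\theta)+I\|\le3 .$$
Thus $\mathbb E[\sin^2\theta\cos^2\theta\,\|N\|^2_{\sigma_\theta}]\lesssim\eta$. Pairing $\theta$ with $\theta+\pi$ and using (4) gives $\|N\|_\tau^2\lesssim\eta$.

Define the isometry $V:\mathbb C^D\to\mathbb C^2\otimes\mathbb C^D$ by
$$V=\frac12\begin{pmatrix}I+S_1\\S_2(I-S_1)\end{pmatrix}.\qquad\text{It satisfies}\quad VS_1=\Gamma_1V,\qquad VS_2-\Gamma_2V=\frac12\begin{pmatrix}N\\-S_2N\end{pmatrix}.$$
Hence $\|VX_l-\Gamma_lV\|^2_\tau\lesssim\eta$. Replace $\rho_\theta$ by $V\rho_\theta V^*$ and $X_l$ by $VX_lV^*$. This preserves privacy, $G$ and every $\eta_v$, and it gives (a).

By (a) and (4), for every $v$,
$$\|\Gamma(v)-I\|^2_{\sigma_v}\lesssim\eta_v+\eta. \tag{6}$$
Averaging gives (b), because $(\Gamma(\theta)-I)^2=4P_\theta\otimes I$.

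For (c), let $\|W\|\le1$. By (4), and by (6) at $\pm e_l$,
$$\|W\Gamma_l\|^2_\tau\le2\sum_\pm\Big(\|W\|^2_{\sigma_{\pm e_l}}+\|{\pm\Gamma_l}-I\|^2_{\sigma_{\pm e_l}}\Big)\lesssim\|W\|_\tau^2+\eta .$$
Applying this twice gives the same bound for $W\Gamma_1\Gamma_2$. Now (c) follows from $\|WU\|_\tau=\|W\|_{U\tau U^*}$ and the Pauli averaging identity
$$\sum_{U\in\{I,\Gamma_1,\Gamma_2,\Gamma_1\Gamma_2\}}U\tau U^*=2\,I\otimes\tau'. \tag{7}$$
∎

*Proof of Lemma 3.1.* **Reduction to a circle.** Let $(v,w)$ be a uniform orthonormal pair, and let $Q=\frac1d\sum_lX_l^2$. For each $v$ we have $dQ=X(v)^2+(d-1)\mathbb E[X(w)^2\mid v]$. Also $\mathbb E\operatorname{tr}\tau X(v)^2=\mathbb E\operatorname{tr}K_vQ$. Therefore
$$G=\tfrac{d-1}d\,\mathbb E\operatorname{tr}K_v\big(X(v)^2-X(w)^2\big).$$
For a plane $H$, let $G_H$ and $\eta_H$ be the gain and loss of the family restricted to the unit circle of $H$, using its own mean in place of $\tau$. The displayed formula also holds within $H$, with factor $1/2$. For a uniformly random plane we get $G=\frac{2(d-1)}d\mathbb EG_H$ and $\eta=\mathbb E\eta_H$. So we may assume $d=2$ and apply Lemma 3.3.

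**Expansion.** We have $X(\theta)^2=I+\{\Gamma(\theta),B(\theta)\}+B(\theta)^2$. The first term contributes nothing to $G$. The last contributes $O(t\eta)$, by (1), (4) and (a). It remains to show, for $B\in\{B_1,B_2\}$ and $c\in\{\cos,\sin\}$, that
$$\big|\mathbb E\,c(\theta)\operatorname{tr}\Delta_\theta\{\Gamma(\theta),B\}\big|\lesssim t\eta. \tag{8}$$
Let $\Pi$ be the spectral projection of $B$ onto eigenvalues of absolute value greater than $1$, and write $B=\Pi B+W$. Both $\Pi$ and $W$ are Hermitian contractions whose $\tau$-seminorm is at most $\|B\|_\tau$.

**Large eigenvalues.** By (7), $\tau\preceq2I\otimes\tau'$, and the right side commutes with $\Gamma(\theta)$. Hence $\|\Pi\Gamma(\theta)\|_\tau^2\le2\|\Pi\|^2_{I\otimes\tau'}\lesssim\eta$, by (c). Then (1) gives
$$|\operatorname{tr}\Delta_\theta\{\Gamma(\theta),\Pi B\}|\le6t\,\|\Pi\Gamma(\theta)\|_\tau\|B\|_\tau\lesssim t\eta .$$

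**Small eigenvalues.** Expand $W=\sum_{a=0}^3\gamma_a\otimes W_a$ with each $W_a$ Hermitian. By (c),
$$2\sum_a\operatorname{tr}\tau'W_a^2=\|W\|^2_{I\otimes\tau'}\lesssim\eta .$$
Fix $a$, and let $(u_j)$ be an orthonormal eigenbasis of $W_a$ with eigenvalues $\lambda_j$. Each compression $(I\otimes u_j)^*\rho_\theta(I\otimes u_j)$ is a private family of $2\times2$ matrices. Let $r_j,s_j$ be its parameters in Lemma 3.2. Then $\sum_j\lambda_j^2r_j=\operatorname{tr}\tau'W_a^2\lesssim\eta$, and $\sum_js_j\lesssim\eta$ by (b).

By Lemma 3.2, the contribution of $\gamma_a\otimes W_a$ to (8) is at most a constant times
$$t\sum_j|\lambda_j|\sqrt{r_js_j}\le t\Big(\sum_j\lambda_j^2r_j\Big)^{1/2}\Big(\sum_js_j\Big)^{1/2}\lesssim t\eta .$$
Summing over the four values of $a$ proves (8). ∎

## 4 The optimal error for larger $\varepsilon$

Outside the range of Theorem 2 we have two explicit bounds. The proofs for this section are in Appendix B.

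**Theorem 3.** *Every unbiased $\varepsilon$-DP quantum protocol satisfies*

1. *$n\,\mathsf{Err}_n\ge d/\sinh^2(\varepsilon/2)-1$ if $\varepsilon\le\ln2$;*
2. *$n\,\mathsf{Err}_n\ge\frac{d-1}{2\varepsilon}-1$ for every $\varepsilon>0$.*

The leading term of the first bound differs from that of PrivSpin by the factor $\cosh^2(\varepsilon/2)\le9/8$.

In [AFT22], the one-user error of the tuned Gaussian variant PrivUnitG is written as $C_{\varepsilon,d}\,d/\varepsilon$. The limits $C_\varepsilon=\lim_{d\to\infty}C_{\varepsilon,d}$ and $C^\star=\lim_{\varepsilon\to\infty}C_\varepsilon$ are shown there to exist.

**Proposition 3.** *As $\varepsilon\to\infty$, we have $\frac12\le C_\varepsilon\le\frac12+O(\frac{\ln\varepsilon}\varepsilon)$. In particular, $C^\star=1/2$.*

So, as $d\to\infty$, quantum messages can improve on PrivUnit by a factor of at most $1+O(\ln\varepsilon/\varepsilon)$.

## A Missing details for PrivSpin (Section 3)

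### A.1 Proof of Theorem 1

Every $\rho_v$ has eigenvalues $(1\pm t)/D$, which gives privacy.

The error depends only on the marginal law of each $y_l$, so we may average over earlier outcomes. After this averaging, step $k$ multiplies the block between eigenvalues $a$ and $b$ of $A_k$ by $e^{-(a-b)^2/(8\beta)}$. This is the same as conjugating by $e^{i\xi_kA_k/2}$ with $\xi_k\sim N(0,1/\beta)$. Before step $l$, the state is therefore
$$\mathbb E_\xi\bigotimes_jU\rho_{v^j}U^*,\qquad U=U_{l-1}\cdots U_1,\qquad U_k=e^{i\xi_k\gamma_k/2},$$
with independent $\xi_k$.

For $k<l$ we have $U_k^*\gamma_lU_k=\gamma_l\cos\xi_k-i\gamma_k\gamma_l\sin\xi_k$. The product $\gamma_k\gamma_l$ commutes with the remaining generators and has mean zero in every $\rho_v$. Hence
$$\operatorname{tr}(U\rho_vU^*\gamma_l)=tR_lv_l,\qquad R_l=\prod_{k<l}\cos\xi_k .$$
Given $\xi$, the outcome $y_l$ is a sum of independent signs with means $tR_lv^j_l$, plus independent $N(0,\beta)$ noise.

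Since $\mathbb ER_l=e^{-(l-1)/(2\beta)}$, the estimate is unbiased. Let
$$q_l=\frac{\mathbb ER_l^2}{(\mathbb ER_l)^2}=\cosh^{l-1}(1/\beta)\in\big[1,e^{d/(2\beta^2)}\big].$$
The law of total variance gives
$$\operatorname{Var}\hat\mu_l=\frac{(n+\beta)e^{(l-1)/\beta}}{n^2t^2}-\frac{q_l}{n^2}\sum_j(v^j_l)^2+(q_l-1)\bar v_l^{\,2}.$$
Put $\delta=(d/n)^{1/3}\le1$, so that $\beta=\delta n$. Summing over $l$, the error is at most
$$\frac d{nt^2}(1+\delta)e^{\delta^2}-\frac1n+e^{\delta/(2n)}-1 .$$
By convexity, $(1+\delta)e^{\delta^2}\le1+4.5\delta$. Also $e^{\delta/(2n)}-1\le\delta/n\le\delta d/(2nt^2)$. ∎

### A.2 Proof of Theorem 2, part 2

We use the van Trees inequality [GL95]. Suppose $\mu\in\mathbb R^d$ has a smooth, compactly supported prior whose Fisher information has trace $I_0<\infty$. If the Fisher information of the data has trace at most $T$ on the support, then every estimator has mean squared error at least $d^2/(T+I_0)$.

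Fix $\alpha\in(0,1/2)$ and such a prior on $\{\|\mu\|_2\le\alpha/d\}$. Draw the inputs as in Proposition 1. Since $\tau_\mu\succeq(1-\alpha)\tau$, we have $J(\tau_\mu,M_l)\le J(\tau,M_l)/(1-\alpha)$. By Proposition 2 we may take $T=ndt^2/(1-\alpha)$. Thus, uniformly over protocols,
$$n\,\mathbb E\|\hat\mu-\mu\|_2^2\ge(1-\alpha)d/t^2-o(1).$$

Let $\tilde\mu=\mathbb E[\mu\mid v^1,\dots,v^n]$. The raw inputs have $T\le nd^2/(1-\alpha)$, so
$$1-\alpha-o(1)\le n\,\mathbb E\|\tilde\mu-\mu\|_2^2\le n\,\mathbb E\|\bar v-\mu\|_2^2\le1 .$$
Given the inputs, $\mu-\tilde\mu$ has mean zero and is independent of $\hat\mu$. Pythagoras' theorem now gives
$$n\,\mathbb E\|\bar v-\tilde\mu\|_2^2\le\alpha+o(1),\qquad n\,\mathbb E\|\hat\mu-\tilde\mu\|_2^2\ge(1-\alpha)d/t^2-1-o(1).$$
Apply the triangle inequality in $L^2$, let $n\to\infty$, and then let $\alpha\to0$. ∎

### A.3 Proof of Theorem 2, part 3

By Proposition 1, $\kappa(\mathcal R)\ge t^2$. So Proposition 2 is an equality for almost every $z$. Fix such a $z$, restrict to the support of $\tau$, and let $tX_1,\dots,tX_d$ attain the maximum in (2).

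By (5), $\eta=0$. Thus $X(v)\sigma_v=\sigma_v$ on a symmetric set $\Omega$ of full measure. On $\Omega$ we get $X(v)^2K_v=K_v$, and $K_v$ is invertible. By continuity $X(v)^2=I$ for all $v$, so the $X_l$ are anticommuting unitaries.

Let $\Pi_v=(I+X(v))/2$, so that $\sigma_v=\Pi_v\sigma_v\Pi_v$ on $\Omega$. For $v,w\in\Omega$ we have $\Pi_v\sigma_{-w}\Pi_v=O(\|v-w\|_2^2)$. Compressing (3) for the pair $(-v,-w)$ by $\Pi_v$ therefore gives
$$\Pi_v\sigma_w\Pi_v=\sigma_v+O(\|v-w\|_2^2). \tag{9}$$
In particular $\sigma$ is Lipschitz on $\Omega$. We replace it by its continuous extension, which satisfies the same relations.

Fix orthonormal $v,w$, and parametrize their great circle by $v\cos\theta+w\sin\theta$. The unitary $U_\theta=\exp(\frac\theta2X(w)X(v))$ satisfies $\Pi_\theta=U_\theta\Pi_0U_\theta^*$ and $\Pi_0U_h\Pi_0=\cos(h/2)\Pi_0$. Put $\omega_\theta=U_\theta^*\sigma_\theta U_\theta$. Then (9) reads $\cos^2(h/2)\,\omega_{\theta+h}=\omega_\theta+O(h^2)$, so $\omega_\theta$ is constant.

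Taking $\theta=\pi$ gives $\sigma_{-v}=X(w)\sigma_vX(w)$. Hence $K_v$ commutes with $X(w)$ for every $w\perp v$, as well as with $X(v)$. It follows that $K_\theta=U_\theta K_0U_\theta^*=K_0$ on every great circle, so $K_v=\tau$. Finally $\sigma_v=2\Pi_v\tau$, which means $\rho_v=(I+tX(v))\tau$ on $\Omega$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

By Proposition 1, it suffices to bound $\kappa$.

**Part 1.** Fix $X$ in (2). For each $v$, let $x_i$ be the eigenvalues of $X(v)$, and let $a_i,b_i,c_i$ be the diagonal entries of $\rho_v,\rho_{-v},\tau$ in its eigenbasis. Omitting indices where all three vanish, the objective equals
$$\mathbb E\sum_i\big((a_i-b_i)x_i-c_ix_i^2\big)\le\mathbb E\sum_i\frac{(a_i-b_i)^2}{4c_i}.$$
Any two of $a_i,b_i,c_i$ are within a factor $e^\varepsilon$. For such triples we claim
$$\frac{(a-b)^2}{4c}\le\sinh^2(\varepsilon/2)\,(a+b-c).$$
By homogeneity and convexity, it is enough to check $(a,b,c)\in\{1,e^\varepsilon\}^3$. If $a\ne b$, equality holds. If $a=b$, the right side is nonnegative because $e^\varepsilon\le2$. Summing gives $\kappa(\rho)\le\sinh^2(\varepsilon/2)\operatorname{tr}\tau$.

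**Part 2.** Let $g\sim N(0,I_d)$, and let $Z$ be the whole message on input $g/\|g\|_2$. Since $\rho_v\preceq e^\varepsilon\tau$ and the logarithm is operator monotone, the quantum mutual information satisfies $I(g;Z)\le\varepsilon$. The coordinates of $g$ are independent, so the chain rule and data processing give $\sum_lI(g_l;Z)\le\varepsilon$.

Let $Y_l$ be the result of measuring the maximizer $\Lambda_l(z)$ of $J(\tau(z),M_l(z))$. Then
$$\mathbb EY_l=0,\qquad\mathbb EY_l^2=J_l,\qquad\mathbb E\,g_lY_l=J_l\,\mathbb E\|g\|_2/d .$$
As $(\mathbb E\|g\|_2)^2\ge d-1$, the squared correlation $r_l$ of $g_l$ and $Y_l$ is at least $(d-1)J_l/d^2$. The Gaussian maximizes entropy for a given variance, so
$$I(g_l;Z)\ge I(g_l;Y_l)\ge-\tfrac12\ln(1-r_l)\ge r_l/2 .$$
Summing over $l$ gives $\kappa(\mathcal R)\le2\varepsilon d/(d-1)$. ∎

### B.2 Proof of Proposition 3

Theorem 3 gives $C_\varepsilon\ge1/2$. For the upper bound, let $\phi$ and $\Phi$ be the standard normal density and distribution function. By [AFT22, Proposition 4], PrivUnitG$(p,q)$ is $\varepsilon$-DP when $\frac{pq}{(1-p)(1-q)}\le e^\varepsilon$, and its error is $(1+o(1))\,d/k^2$ as $d\to\infty$, where
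$$k=\phi(a)\Big(\frac p{1-q}-\frac{1-p}q\Big),\qquad a=\Phi^{-1}(q).$$
Choose $1-q=\varepsilon/(e^\varepsilon-1)$, and choose $p$ to make the privacy condition an equality. Since $\phi(a)\ge a(1-q)$,
$$k=\frac{(e^\varepsilon-1)\phi(a)}{1+\varepsilon}\ge\frac{a\varepsilon}{1+\varepsilon}.$$
The Gaussian tail estimate gives $a^2=2\varepsilon-O(\ln\varepsilon)$. Hence $C_\varepsilon\le\varepsilon/k^2\le\frac12+O(\ln\varepsilon/\varepsilon)$. ∎
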